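# Logarithmic Relative Loss Bounds for Shifting Linear Predictors in Quadratic Time per Trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster and Warmuth asked for an on-line linear regression algorithm that takes $O(n^2)$ time per trial in dimension $n$ and competes with piecewise constant sequences of linear predictors, paying only the logarithm of the length of each piece. Known algorithms with such a bound update polynomially many second order learners in every trial. We give a deterministic algorithm whose relative loss is $O(n\sum_j\ln(2+\ell_j/n))$ for every division of the trials into segments of lengths $\ell_j$, and which processes the first $T$ trials in $O(n^2T)$ arithmetic operations. The bound is optimal for long segments, and the time is that of a single ridge regression learner up to a constant factor. The result extends to all exp-concave losses. For convex Lipschitz losses, a first order version has relative loss $O(\sqrt{\ell\ln T})$ on every interval of length $\ell$ and takes $O(n)$ amortized time per trial. In both settings, adapting to change requires no overhead in running time that grows with $T$.

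**Keywords:** on-line learning, relative loss bounds, linear regression, tracking, adaptive regret

## 1. Introduction

A second order learner owes its logarithmic relative loss to a matrix that summarizes the whole past. When the target changes, as a value function does after a change of policy, this summary becomes misleading. The usual remedy is to run many learners, started at different times, and to mix their predictions. This multiplies the running time by a factor that grows with the number of trials. We show that this factor can be removed.

We use the following model. In trial $t=1,2,\dots$

- an instance $x_t\in\mathbb R^n$ with $\|x_t\|\le1$ is revealed,
- the learner chooses a prediction $\hat y_t$,
- an outcome $y_t\in[-1,1]$ is revealed.

Integers $0\le s_0<s_1<\dots<s_k$ define *segments* $(s_{j-1},s_j]$ of lengths $\ell_j=s_j-s_{j-1}$. The comparator uses a separate weight vector $w_j$ on each segment, and the *relative loss* is

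$$
\sum_{j=1}^k\ \sum_{t\in(s_{j-1},s_j]}\Big((y_t-\hat y_t)^2-(y_t-w_j\cdot x_t)^2\Big).\tag{1.1}
$$

For $s_0=0$ this is also called the tracking regret. For $k=1$ it is called the adaptive regret.

Forster and Warmuth (2003, Section 10) asked whether a simple second order algorithm with $O(n^2)$ update time can keep (1.1) within a multiple of the sum of the logarithms of the $\ell_j$. Our algorithm bounds (1.1) by

$$
O\Big((1+W)\Big(n\sum_{j=1}^k\ln\big(2+\ell_j/n\big)+\ln(1+s_0)\Big)\Big),\qquad W=\max_j\|w_j\|.\tag{1.2}
$$

This holds for all examples, segments and weight vectors simultaneously. The algorithm knows neither $W$ nor the number of trials. For every $T$ it handles the first $T$ trials in $O(n^2T)$ operations.

This answers their question with the time measured in the amortized sense: single trials can cost more. The algorithm is also more elaborate than ridge regression and uses more memory, namely $O(n^2T^{\delta})$ numbers for any fixed $\delta>0$ of our choice.

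Section 2 fixes notation and Section 3 reviews earlier bounds. Section 4 presents the algorithm. Its relative loss is bounded in Section 5 and its running time in Section 6. Section 7 treats other loss functions, and Section 8 gives a matching lower bound.

## 2. Notation and preliminaries

Vectors are columns, $x'$ is the transpose of $x$, and $\|x\|_H=\sqrt{x'Hx}$. We write $A\preceq B$ if $B-A$ is positive semi-definite. Intervals consist of integers. Running time counts exact arithmetic operations, comparisons and square roots.

We use two standard facts. First, the Sherman–Morrison formula updates the inverse of an $m\times m$ matrix after a rank one change in $O(m^2)$ operations. Second, if $\lambda\ge1$ and $g_1,\dots,g_L\in\mathbb R^m$ have norm at most 1, then

$$
\sum_{t=1}^L g_t'\Big(\lambda I+\sum_{r<t}g_rg_r'\Big)^{-1}g_t\le 2m\ln(1+L/m).\tag{2.1}
$$

Indeed, each term $z$ lies in $[0,1]$, so $z\le2\ln(1+z)$. These logarithms add up to $\ln\det(I+\lambda^{-1}\sum_t g_tg_t')\le m\ln(1+L/m)$.

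All our results come from one game, a form of Blackwell's (1956) approachability. In trial $t$ the player announces $p_t\in\mathbb R^m$. The opponent answers with any $g_t\in\mathbb R^m$ such that

$$
\|g_t\|\le1,\qquad p_t\cdot g_t\le0.\tag{2.2}
$$

The player wants to keep the *score*

$$
S(u,J)=\sum_{t\in J}\big(u\cdot g_t-9(u\cdot g_t)^2\big)
$$

small for all intervals $J$ and all $u$ with $\|u\|\le1/200$. Numerical constants have not been optimized.

## 3. Known relative loss bounds for shifting comparators

Against one fixed weight vector, relative loss $O(n\ln T)$ is attained in $O(n^2)$ time per trial (Vovk, 2001; Azoury & Warmuth, 2001). Hazan, Agarwal and Kale (2007) extended the loss bound to exp-concave losses. First order algorithms can follow a shifting comparator (Herbster & Warmuth, 2001), but on noisy data their bounds grow like a square root of $T$.

Logarithmic bounds for shifting comparators rest on mixing restarted learners. The idea goes back to Willems (1996) and was applied to linear regression by Kozat and Singer (2008). Table 1 lists the resulting trade-offs.

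*Table 1.* Orders of magnitude for bounded weight vectors and a fixed $\delta>0$.

| Algorithm | Relative loss per segment of length $\ell$ | Time per trial |
|---|---|---|
| Kozat & Singer (2008); Hazan & Seshadhri (2009) | $n\ln T$ | $n^2T$ |
| György, Linder & Lugosi (2012) | $n\ln T$ | $n^2T^\delta$ |
| Hazan & Seshadhri (2009), pruned version | $n\ln^2T$ | $n^2\ln T$ |
| Lu & Hazan (2022) | $n\,\ell^{\delta}\,\mathrm{polylog}\,T$ | $n^2\ln\ln T$ |
| This paper | $n\ln(2+\ell/n)$ | $n^2$, amortized |

To our knowledge, even a polylogarithmic bound per segment was not known with $O(n^2)$ amortized time.

The situation is similar for convex Lipschitz losses. Following Daniely, Gonen and Shalev-Shwartz (2015), Jun et al. (2017) obtained relative loss $O(\sqrt{\ell\ln T})$ on every interval, updating $O(\ln T)$ learners per trial. Zhao et al. (2022) need only one gradient and one projection per trial, but still update logarithmically many learners. Lu and Hazan (2022) update $O(\ln\ln T)$ learners and lose a power of $\ell$ in the bound.

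## 4. A new second order algorithm

We describe a strategy for the game (2.2) and call it the Lazy Betting (LB) algorithm.

### 4.1. Motivation of the LB algorithm

We assign a bettor to each interval in a suitable family. A bettor stakes a vector in each trial and wins its inner product with $g_t$. It is designed to become rich if some score on its interval is large. The player announces the sum of all stakes, so by (2.2) the bettors cannot gain as a group, and the scores stay small.

This part combines known ideas: defensive forecasting (Vovk, Takemura & Shafer, 2005), betting with a second order learner (Cutkosky & Orabona, 2018), and interval families of the kind used by György et al. (2012). The new part is a way to run polynomially many bettors at the cost of one. It has three ingredients.

1. Between occasional *refreshes*, a stake is an affine function of $\sum_{r<t}g_r$. A sum of affine functions is evaluated with one matrix-vector product. The linear term lets a bettor react to every trial without being visited.
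2. A bettor that can neither win nor lose much must be betting little. A long-lived bettor therefore needs few refreshes. A chain of counters finds the right moments without inspecting the bettors.
3. A bettor needs its covariance matrix only up to a constant factor. A cascade of filters supplies this with few rank one updates.

### 4.2. Tiers, filters and bettors

Fix $\varepsilon\in[0,1/8]$. Let $N_0=1$ and, for $i\ge0$,

$$
b_i=\lfloor N_i^\varepsilon\rfloor+1,\qquad N_{i+1}=b_iN_i,\qquad L_i=mN_i,\qquad \kappa_i=\ln(1+N_{i+1}).
$$

The $b_i$ are nondecreasing, $N_i\ge2^i$ and $\kappa_i\ge1$. The intervals of *tier* $i$ are

$$
(aL_i,\,a'L_i],\qquad 1\le a<a'\le a+b_i .
$$

Each trial lies in at most $b_i^2$ of them. The intervals with $a'=a+1$ are the *periods* of the tier. Tier $i$ is created at the end of trial $L_i$.

Each tier has a *filter*, which reads and emits vectors. Filter 0 reads the $g_t$, and filter $i$ reads what filter $i-1$ emits. Appendix A constructs filters with the following properties.

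**Lemma 4.1.**

(i) *Let $s$ be a positive multiple of $L_i$ and let $t\ge s$. Put $A=\sum_{r\in(s,t]}g_rg_r'$, and let $A_i$ be the sum of $hh'$ over the vectors $h$ emitted by filter $i$ in the trials $(s,t]$. Then $A_i\preceq A$ and $I+A\preceq4(I+A_i)$.*

(ii) *Filter $i$ emits at most $5m(i+1)^2\kappa_i$ vectors per period. It uses $O(m^2)$ operations per vector read and $O(m^3)$ further operations per period.*

Every interval of every tier has a *bettor*, which is live during that interval. Its state consists of a number $Z>0$, a vector $\theta$ and a positive definite matrix $M$. Initially $Z$ is an endowment specified below, $\theta=0$, and $M=I/\lambda$ with $\lambda=2500$. We always write

$$
v=M\theta,\qquad H=8(M+vv').
$$

The state changes only at refreshes, which take place at the ends of trials. They divide the bettor's interval into *epochs*. In trial $t$ the bettor stakes

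$$
Z\,(v+Hd_t),
$$

where $d_t$ is the sum of the $g_r$ over the earlier trials of the current epoch. Its *wealth* is its endowment plus all its winnings.

For an epoch, or an initial part of one, put

$$
d=\sum g_t,\qquad G=\sum g_tg_t',\qquad \omega=\sum g_t'Hg_t .
$$

The winnings in these trials are exactly $Z\xi$, where

$$
\xi=v\cdot d+\tfrac12d'Hd-\tfrac12\omega.\tag{4.1}
$$

Table 2 defines a refresh. After its first step, $Z$ equals the wealth. We call each pass through its last step a *repair*.

*Table 2.* Refreshing a bettor of tier $i$.

> 1. $Z:=Z(1+\xi)$.
> 2. $\theta:=\theta+d-16Gv$.
> 3. For each vector $h$ emitted by filter $i$ in the current trial, $M:=(M^{-1}+hh')^{-1}$.
> 4. WHILE $\|M\theta\|>1/50$ DO $\theta:=\theta-\lambda M\theta$.

The loop terminates. Since $M\preceq I/\lambda$, each repair lowers the nonnegative quantity $\theta'M\theta$ by at least $\lambda\|M\theta\|^2>1$.

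To refresh a tier is to refresh all its live bettors. The *load* of an existing tier $i$ in trial $t$ is

$$
\frac1{\sqrt{N_i}}+\sqrt{N_i}\sum g_t'Hg_t ,
$$

where the sum is over its live bettors. The *counter* $C_j$ is the total load of all tiers $i\ge j$ since tier $j$ was last refreshed. With

$$
\rho_j=\frac1{6(j+1)(j+2)},\qquad \pi_i=\frac1{(i+1)(i+2)\,b_i},
$$

the complete algorithm is given in Table 3.

*Table 3.* Trial $t$ of the LB algorithm.

> 1. Announce the sum $p_t$ of the stakes of all live bettors. Receive $g_t$.
> 2. Run the filters. If $t=L_i$, then create tier $i$ with an empty filter and no bettors.
> 3. Call tier $i$ *due* if $L_i$ divides $t$ or filter $i$ has just emitted a vector. Let $j$ be the highest due tier, or $-1$ if there is none. WHILE tier $j+1$ exists and $C_{j+1}\ge\rho_{j+1}$ DO $j:=j+1$.
> 4. Refresh tiers $0,\dots,j$.
> 5. If $t=qm$ for an integer $q$, form a pool consisting of $1/(q(q+1))$ and the wealth of all bettors whose intervals end at $t$. For every tier $i$, endow each bettor of that tier whose interval has left endpoint $t$ with the fraction $\pi_i$ of the pool.

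Step 5 is feasible because $\sum_i b_i\pi_i\le1$. The rest of the pool is discarded. All bettors closed or opened in this step belong to due tiers.

### 4.3. Implementation of the LB algorithm

We maintain $\bar g_t=\sum_{r\le t}g_r$ and $\bar G_t=\sum_{r\le t}g_rg_r'$. Tier $j$ stores the time $\tau_j$ of its last refresh, together with $\bar g_{\tau_j}$ and $\bar G_{\tau_j}$. It also stores

$$
c_j=\sum Z(v-H\bar g_{\tau_i}),\qquad B_j=\sum ZH,\qquad Q_j=\sum\sqrt{N_i}\,H,\qquad \zeta_j=\sum_{i\ge j}\frac1{\sqrt{N_i}}.
$$

The first three sums run over the live bettors of all tiers $i\ge j$. The last runs over the existing tiers.

A tier is never refreshed without all lower tiers, so these sums do not change between refreshes of tier $j$. Hence

$$
p_t=c_0+B_0\bar g_{t-1},\qquad C_j=\operatorname{Tr}\big(Q_j(\bar G_t-\bar G_{\tau_j})\big)+\zeta_j(t-\tau_j),
$$

and each is computed in $O(m^2)$ operations. The same is true of $d$, $G$ and $\omega=\operatorname{Tr}(HG)$ for one bettor. At the end of a trial, the stored sums of the refreshed tiers are rebuilt from the highest of these tiers downwards. No other bettor is touched.

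## 5. Relative loss bounds for the LB algorithm

Three lemmas precede the main theorem. The first says that no refresh comes too late.

**Lemma 5.1.** *Every epoch of every bettor satisfies $\sum\|g_t\|_H\le1/6$.*

**Proof:** We claim that $C_j\le\rho_0+\dots+\rho_j$ at the end of every trial. For $j=0$ this follows from step 3 of Table 3.

For $j>0$, consider the last trial in which tier $j-1$ was refreshed. In that trial either tier $j$ was refreshed too, or we found $C_j<\rho_j$. Since then $C_j$ has grown by at most the present value of $C_{j-1}$. The claim follows by induction, and so $C_j\le1/6$.

For each bettor of tier $i$, the load of the tier in trial $t$ is at least $2\|g_t\|_H$. Thus all trials of an epoch except the last contribute at most $1/12$ to the sum. The last contributes at most $\sqrt{8(1/\lambda+1/50^2)}<1/12$, because $M\preceq I/\lambda$ and $\|v\|\le1/50$. □

The *gain* $\Gamma$ of a bettor is the logarithm of the ratio of its wealth to its endowment. The second lemma bounds both the scores and the bettor's own activity in terms of its gain.

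**Lemma 5.2.** *The wealth of a bettor is always positive. Suppose that a bettor of tier $i$ has just been refreshed, has played the trials in $J$, and has made $R$ repairs so far. Then*

$$
S(u,J)\le\Gamma+49m\kappa_i\qquad\text{for all }\|u\|\le1/200,\tag{5.1}
$$

$$
R+\sum_{t\in J}g_t'H_tg_t\le8\Gamma+456m\kappa_i,\tag{5.2}
$$

*where $H_t$ is the matrix $H$ in use in trial $t$.*

**Proof:** For one epoch, or an initial part of one, let

$$
\mu=\sum g_t'Mg_t,\qquad \nu=v'Gv,\qquad \sigma=d'Hd .
$$

Then

$$
\omega=8(\mu+\nu),\qquad \sigma\ge8\big(d'Md+(v\cdot d)^2\big),\qquad v'GMGv\le\mu\nu.\tag{5.3}
$$

The last inequality holds because $G^{1/2}MG^{1/2}$ is positive semi-definite with trace $\mu$.

By Lemma 5.1 we have $\sigma,\omega\le1/36$. Hence $\mu\le1/288$, $|v\cdot d|\le1/16$ and $|\xi|\le1/2$. In particular, the wealth stays positive. Moreover,

$$
\xi^2\le2(v\cdot d)^2+\tfrac12(\sigma-\omega)^2\le2(v\cdot d)^2+\tfrac14(\sigma+\omega).
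$$

Using $\ln(1+\xi)\ge\xi-\xi^2$ and (5.3), we obtain

$$
\ln(1+\xi)\ge v\cdot d+\tfrac14\sigma-2(v\cdot d)^2-\tfrac34\omega\ge v\cdot d+2d'Md-6\mu-6\nu.\tag{5.4}
$$

Now consider the potential

$$
\Phi=\tfrac12\theta'M\theta-u\cdot\theta+\tfrac12u'M^{-1}u=\tfrac12\|v-u\|_{M^{-1}}^2\ge0 .
$$

Its initial value is $\lambda\|u\|^2/2\le1$. We follow it through the steps of Table 2.

*Step 2.* With $e=d-16Gv$, the potential changes by $(v-u)\cdot e+\frac12e'Me$. Since $2u'Gv\le\nu+u'Gu$,

$$
(v-u)\cdot e\le v\cdot d-u\cdot d-8\nu+8u'Gu .
$$

Also $\frac12e'Me\le d'Md+256\mu\nu\le d'Md+\nu$. By (5.4), the change is therefore at most

$$
\ln(1+\xi)+6\mu-\nu-u\cdot d+8u'Gu .
$$

*Step 3.* The term $\theta'M\theta$ does not increase. By Lemma 4.1(i), the total increase of $\frac12u'M^{-1}u$ over all refreshes is at most $\frac12\sum_{t\in J}(u\cdot g_t)^2$.

*Step 4.* A repair occurs only when $\|v\|>1/50\ge4\|u\|$. It changes the potential by

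$$
-\lambda(v-u)\cdot v+\tfrac12\lambda^2v'Mv\le-\tfrac14\lambda\|v\|^2\le-\tfrac14 .
$$

Adding all changes and using $\Phi\ge0$ gives

$$
S(u,J)+\sum\nu+\tfrac14R\le\Gamma+6\sum\mu+1,\tag{5.5}
$$

where the sums are over the epochs.

A tier is refreshed whenever its filter emits a vector. So by Lemma 4.1(i), the matrix in use in trial $t$ satisfies

$$
M\preceq4\Big(\lambda I+\sum_{r\in J,\,r<t}g_rg_r'\Big)^{-1}.
$$

By (2.1), $\sum\mu\le8m\kappa_i$. The right side of (5.5) is thus at most $\Gamma+49m\kappa_i$, which proves (5.1). For (5.2), take $u=0$ in (5.5) and use $\sum_t g_t'H_tg_t=8\sum(\mu+\nu)$. □

A *chain* is a sequence of bettors in which each interval begins where the preceding one ends. The last bettor may still be live.

**Lemma 5.3.** *If the first interval of a chain has left endpoint $qm$, and its bettors have tiers $i_1,\dots,i_p$ and gains $\Gamma_1,\dots,\Gamma_p$, then*

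$$
\sum_{a=1}^p\Gamma_a\le2\ln(q+1)+3\sum_{a=1}^p\kappa_{i_a}.
$$

**Proof:** By (2.2), the bets never increase the total wealth. The amounts added to the pools sum to at most 1. All wealths are positive, so each is at most 1.

The pool at time $qm$ is at least $(q+1)^{-2}$, and every later pool along the chain contains the wealth of the preceding bettor. The wealth of the last bettor is therefore at least

$$
(q+1)^{-2}\prod_a\pi_{i_a}e^{\Gamma_a}.
$$

Finally, $1/\pi_i\le4^{i+1}b_i\le N_{i+1}^3\le e^{3\kappa_i}$. □

**Theorem 5.1.** *There is an absolute constant $C$ such that LB with $0<\varepsilon\le1/8$ guarantees*

$$
\sum_{j=1}^kS\big(u_j,(s_{j-1},s_j]\big)\le C\Big(\frac m\varepsilon\sum_{j=1}^k\ln(2+\ell_j/m)+\ln(1+s_0)\Big)
$$

*for all $0\le s_0<\dots<s_k$ and all $\|u_j\|\le1/200$. For $\varepsilon=0$ the same holds with $\ln^2(2+\ell_j/m)$ in place of $\varepsilon^{-1}\ln(2+\ell_j/m)$.*

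**Proof:** We may continue the game after trial $s_k$ with $g_t=0$. Replace each $s_j$ by $m(\lfloor s_j/m\rfloor+1)$. This changes each segment in at most $2m$ trials, and so changes its score by at most $2m$. The new $j$-th segment has $Nm$ trials for some integer $N\le1+\ell_j/m$. Discard the empty segments.

Each remaining segment is a disjoint union of at most two intervals from each tier $i$ with $N_i\le N$. To see this, start at $i=0$ with an interval whose endpoints are positive multiples of $L_i$. If its length is at most $L_{i+1}$, it belongs to tier $i$. Otherwise remove the part before its first multiple of $L_{i+1}$ and the part after its last. These parts are empty or belong to tier $i$. Continue with the rest at tier $i+1$.

The bettors of all these intervals form one chain, which begins at $qm$ with $q\le s_0+1$. By (5.1) and Lemma 5.3, the total score is at most

$$
2\ln(s_0+2)+52m\sum\kappa_i,\tag{5.6}
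$$

with one term in the sum for each bettor.

One segment contributes at most $4\sum_{i:N_i\le N}\ln N_{i+1}$ to this sum. The largest term satisfies $\ln N_{i+1}\le\ln(2N^{9/8})$. If $\varepsilon>0$, then $\ln N_{i+1}\ge(1+\varepsilon)\ln N_i$, so the contribution is $O(\varepsilon^{-1}\ln(1+N))$. If $\varepsilon=0$, there are $O(\ln(1+N))$ terms. □

### 5.1. Linear regression

Run LB with $m=n+1$. Write $p_t=(a,c)$ with $a\in\mathbb R^n$ and $c\in\mathbb R$, and put $\varphi(y)=a\cdot x_t+cy$. Predict with

$$
\hat y_t=\begin{cases}1&\text{if }\varphi(1)\ge0,\\-1&\text{if }\varphi(1)<0\text{ and }\varphi(-1)\le0,\\ \text{the zero of }\varphi\text{ in }(-1,1)&\text{otherwise.}\end{cases}
$$

After seeing the outcome, give LB the vector $g_t=\frac13(y_t-\hat y_t)(x_t,\hat y_t)$.

**Corollary 5.1.** *For fixed $\varepsilon\in(0,1/8]$, these predictions satisfy the bound (1.2) for all examples, segments and weight vectors.*

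**Proof:** We have $\|g_t\|\le2\sqrt2/3<1$ and $p_t\cdot g_t=\frac13(y_t-\hat y_t)\varphi(\hat y_t)\le0$, so (2.2) holds.

Let $\eta=1/(200(1+W))$ and $u_j=\eta(w_j,-1)$. For a trial of segment $j$, put $\Delta=w_j\cdot x_t-\hat y_t$. Then

$$
\begin{aligned}
\frac6\eta\big(u_j\cdot g_t-9(u_j\cdot g_t)^2\big)&=2(y_t-\hat y_t)\Delta-6\eta(y_t-\hat y_t)^2\Delta^2\\
&\ge2(y_t-\hat y_t)\Delta-\Delta^2\\
&=(y_t-\hat y_t)^2-(y_t-w_j\cdot x_t)^2 .
\end{aligned}
$$

Sum over the trials and apply Theorem 5.1. □

### 5.2. Temporal-difference learning

In the setting of Forster and Warmuth (2003), the learner observes only reinforcement signals $r_t$. The outcomes are $y_t=\sum_{s\ge t}\gamma^{s-t}r_s\in[-1,1]$, where $0<\gamma<1$. The interleaving technique of Weinberger and Ordentlich (2002) carries our bound over.

**Corollary 5.2.** *For a known number $T\ge2$ of trials, there is a temporal-difference algorithm that makes one LB update per trial and whose relative loss, for every division of $(0,T]$ into segments, is*

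$$
O\Big((1+W)\,\frac{n\ln T}{1-\gamma}\sum_j\ln(2+\ell_j)\Big).
$$

**Proof:** Let $D=\lceil\ln T/(1-\gamma)\rceil$. The truncated sum $\tilde y_t=\sum_{s=t}^{t+D-1}\gamma^{s-t}r_s$ is known before trial $t+D$. It can be updated in constant time, and it differs from $y_t$ by at most $\gamma^D\le1/T$.

Run one copy of the regression algorithm for each residue of $t$ modulo $D$, using the outcomes $\tilde y_t$ clipped to $[-1,1]$. Apply Corollary 5.1 to each copy. Restoring the true outcomes changes (1.1) by at most $2(1+W)$. □

## 6. Running time of the LB algorithm

**Theorem 6.1.** *For every $\varepsilon\in[0,1/8]$, every opponent and every $T$, LB plays the first $T$ trials with $O(m^2T)$ operations. It stores $O(m^2T^{2\varepsilon}\ln(2T))$ numbers.*

**Proof:** We measure time in units of $O(m^2)$ operations. Only tiers with $L_i\le T$ exist. For the analysis, imagine that all tiers are refreshed after trial $T$, so that Lemma 5.2 covers all their trials.

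*Filters.* Tier $i$ has begun at most $T/L_i$ periods. By Lemma 4.1(ii), its filter emits

$$
E_i=O\big((i+1)^2\kappa_i\,T/N_i\big)
$$

vectors. The same expression bounds the number of trials in which the tier is due. The additional $O(m^3)$ operations per period amount to $O(T/N_i)$ units. Each emitted vector costs one unit in the next filter and at most $b_i^2$ units in step 3 of Table 2.

*Loads and repairs.* Tier $i$ has opened at most $b_iT/L_i$ bettors. Group them by the length of their interval and by its left endpoint modulo that length. Each group is a chain whose first left endpoint is at most $L_{i+1}=mN_{i+1}$. By Lemma 5.3, the gains in a group sum to at most $5\kappa_i$ times its size.

Now sum (5.2) over the bettors of tier $i$. The number of their repairs and the sum of all their terms $g_t'H_tg_t$ are both

$$
O(m\kappa_i\cdot b_iT/L_i)=O(\kappa_ib_iT/N_i).
$$

Each repair costs one unit. The total load of the tier is

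$$
\Lambda_i=O\big(\kappa_ib_iT/\sqrt{N_i}\big).
$$

*Refreshes.* Consider a trial in which $j$ is the highest refreshed tier. Apart from the work already counted, it costs $O((j+1)b_j^2)$ units. This includes evaluating counters, opening and closing bettors, and rebuilding the stored sums. A trial with no refresh costs $O(1)$ units.

In such a trial either tier $j$ is due, or $C_j\ge\rho_j$ and the counter is then reset. The number of these trials is therefore

$$
O\Big((j+1)^2\kappa_jT/N_j+(j+1)^2\sum_{i\ge j}\Lambda_i\Big).
$$

*Total.* Add the contributions, exchange the sums over $j$ and $i$, and use $b_j\le b_i$ for $j\le i$. The number of units is

$$
O\Big(T+T\sum_{i\ge0}\frac{(i+1)^4\,b_i^3\,\kappa_i}{\sqrt{N_i}}\Big).
$$

Here $b_i\le2N_i^{1/8}$, and both $i+1$ and $\kappa_i$ are $O(\ln(2N_i))$. The $i$-th term is thus $O(N_i^{-1/8}\ln^5(2N_i))=O(2^{-i/9})$, and the series is bounded by an absolute constant.

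Finally, there are $O(\ln(2T))$ tiers. Each has at most $b_i^2\le4T^{2\varepsilon}$ live bettors, and each bettor stores $O(m^2)$ numbers. □

Corollary 5.1 and Theorem 6.1 together give the result announced in Section 1. The choice $\varepsilon=0$ needs only $O(n^2\ln T)$ memory and gives relative loss $O(n\ln^2(2+\ell/n))$ per segment in the same time.

## 7. Other loss functions

Let $K$ be a closed convex subset of the unit ball of $\mathbb R^n$. In trial $t$ the learner now chooses $\hat w_t\in K$ and suffers a differentiable convex loss $f_t(\hat w_t)$. It then observes $\nabla_t=\nabla f_t(\hat w_t)$. Gradients on $K$ have norm at most 1.

We run LB with $m=n+1$. Given $p_t=(a,c)$, let

$$
z_t=\begin{cases}0&\text{if }a=0,\\a/\|a\|&\text{if }a\ne0\text{ and }\|a\|+c\ge0,\\-a/c&\text{otherwise.}\end{cases}
$$

Then $\|z_t\|\le1$. Either $a+cz_t=0$, or $\|z_t\|=1$ and $a+cz_t$ is a nonnegative multiple of $z_t$. The learner plays the Euclidean projection $\hat w_t$ of $z_t$ onto $K$.

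We modify the gradient as in the constraint reduction of Cutkosky (2020). To *clip* a vector $h$ at a unit vector $e$ is to replace it by $h-\min(0,h\cdot e)e$. This does not increase its norm. If $z_t\ne\hat w_t$, clip $\nabla_t$ at the direction of $z_t-\hat w_t$. If $\|z_t\|=1$, then clip the result at $z_t$. Call the final vector $h_t$, and give LB

$$
g_t=-\tfrac12\,(h_t,\;h_t\cdot z_t).
$$

**Lemma 7.1.** *Condition (2.2) holds, $\|g_t\|^2\le1/2$, and for all $w\in K$,*

$$
\nabla_t\cdot(\hat w_t-w)\le h_t\cdot(z_t-w)=2\,g_t\cdot(w,-1).
$$

**Proof:** The norm bound follows from $\|h_t\|,\|z_t\|\le1$. The second clipping gives $p_t\cdot g_t=-\frac12h_t\cdot(a+cz_t)\le0$.

Let $h$ be the vector after the first clipping. We show that $h\cdot(z_t-w)\ge\nabla_t\cdot(\hat w_t-w)$. This is clear if $z_t=\hat w_t$. Otherwise let $e$ be the direction of $z_t-\hat w_t$. Then $h\cdot e\ge0$, and $e\cdot(\hat w_t-w)\ge0$ because $\hat w_t$ is a projection. Hence

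$$
h\cdot(z_t-w)\ge h\cdot(\hat w_t-w)\ge\nabla_t\cdot(\hat w_t-w).
$$

The second clipping adds a nonnegative multiple of the unit vector $z_t$, and $z_t\cdot(z_t-w)\ge0$. □

**Theorem 7.1.** *Fix $\varepsilon\in(0,1/8]$. If every $e^{-\alpha f_t}$ is concave on $K$, then for all segments and all $w_j\in K$,*

$$
\sum_{j=1}^k\sum_{t\in(s_{j-1},s_j]}\big(f_t(\hat w_t)-f_t(w_j)\big)=O\Big(\Big(1+\frac1\alpha\Big)\Big(n\sum_{j=1}^k\ln(2+\ell_j/n)+\ln(1+s_0)\Big)\Big).
$$

*The algorithm does not use $\alpha$. Each trial takes one gradient, one Euclidean projection and $O(n^2)$ amortized operations.*

**Proof:** Let $\eta=\min(1,\alpha)/300$. Lemma 3 of Hazan et al. (2007), for gradient bound 1 and diameter at most 2, states that for $0<\beta\le\frac12\min(1/8,\alpha)$,

$$
f_t(\hat w_t)-f_t(w)\le r-\tfrac\beta2r^2,\qquad r=\nabla_t\cdot(\hat w_t-w).
$$

We take $\beta=9\eta$. The right side increases in $r$ on $[-2,2]$. By Lemma 7.1 we may therefore replace $r$ by $h_t\cdot(z_t-w)$, which also lies in $[-2,2]$. With $u=\eta(w,-1)$, the right side then equals

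$$
\tfrac2\eta\big(u\cdot g_t-9(u\cdot g_t)^2\big).
$$

Since $\|u\|\le\sqrt2/300<1/200$, Theorems 5.1 and 6.1 apply. □

For losses without curvature we use a *first order version* of LB, defined by three changes.

- Take $L_i=N_i$, and form a pool after every trial, with $q=t$.
- Use one-dimensional filters, and let filter 0 read $\|g_t\|$. An emitted number $h$ adds $h^2I$ to $M^{-1}$.
- Put $H=8(M+\|v\|^2I)$ and $G=\sum\|g_t\|^2I$.

All matrices are now multiples of $I$. Sums such as $\sum g_t'Hg_t$ are computed from the running sum of the $\|g_t\|^2$.

**Theorem 7.2.** *For convex losses, the first order version with $\varepsilon=0$ guarantees*

$$
\sum_{t\in(s,T]}\big(f_t(\hat w_t)-f_t(w)\big)=O\Big(\sqrt{(T-s)\ln(1+T)}\Big)
$$

*for all $0\le s<T$ and all $w\in K$. Each trial takes one gradient, one Euclidean projection and $O(n)$ amortized operations. The algorithm stores $O(n\ln(2T))$ numbers.*

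**Proof:** Equation (4.1), Lemma 5.1 and the three relations (5.3) hold for the new $H$ and $G$. In the proof of Lemma 5.2, the terms $(u\cdot g_t)^2$ arise only from $u'Gu$ and $u'M^{-1}u$. They now become $\|u\|^2\|g_t\|^2$. Lemma 4.1 and (2.1) are applied in dimension one.

Thus Lemmas 5.2 and 5.3 hold with this change of the score and with 1 in place of $m$. So do the counts in the proof of Theorem 6.1. A unit of time is now $O(n)$ operations, and a bettor stores $O(n)$ numbers. This proves the claims on time and memory.

Let $J\subseteq(0,T]$ be an interval of tier $i$, so that $\kappa_i\le\ln(1+2T)$. Let $0<\eta\le1/300$ and $u=\eta(w,-1)$. Lemma 7.1, (5.1) and Lemma 5.3 for a chain of one bettor give

$$
\frac\eta2\sum_{t\in J}\nabla_t\cdot(\hat w_t-w)\le9\eta^2|J|+O(\ln(1+T)).
$$

If $|J|\ge\ln(1+T)$, choose $\eta=\frac1{300}\sqrt{\ln(1+T)/|J|}$. Otherwise bound the sum by $2|J|$. In both cases, convexity shows that the relative loss on $J$ is $O(\sqrt{|J|\ln(1+T)})$.

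Trial 1 contributes at most 2. As in the proof of Theorem 5.1, the rest of $(s,T]$ splits into at most two intervals from each tier $i$ with $2^i\le T-s$. These have length at most $2^{i+1}$, so their bounds form a geometric series. □

## 8. Lower bound

For completeness we check that the dependence on $n$ and the $\ell_j$ in (1.2) is right. The argument follows the Bayesian lower bound of Vovk (2001), in the form given by Gaillard et al. (2019).

**Theorem 8.1.** *For every deterministic learner and all lengths $\ell_1,\dots,\ell_k$, there are examples and weight vectors of norm at most 1 for which (1.1), with $s_0=0$, is at least*

$$
\frac{3n}4\sum_{j=1}^k\ln\Big(1+\frac{\lfloor\ell_j/n\rfloor}{30n}\Big).
$$

*If all $\ell_j\ge n^3$, this is $\Omega(n\sum_j\ln(2+\ell_j))$.*

**Proof:** Let $a=1/(2\sqrt n)$. Draw all coordinates of all $w_j$ independently from the density $a^{-1}\cos^2(\pi z/(2a))$ on $[-a,a]$. Its Fisher information is $\pi^2/a^2\le40n$.

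Within each segment, let the instances cycle through the standard basis. Let $y_t\in\{-1,1\}$ have mean $w_j\cdot x_t$. One outcome has Fisher information at most $4/3$ about its mean.

The expected relative loss in trial $t$ equals $\mathrm E(\hat y_t-w_j\cdot x_t)^2$. The van Trees inequality bounds such a mean squared error below by the reciprocal of the sum of the prior's information and the expected information of the sample. If the current coordinate has been observed $r$ times in the segment, this gives at least $1/(4r/3+40n)$. Sum over $0\le r<\lfloor\ell_j/n\rfloor$, over the coordinates and over the segments. Some realization attains at least the expectation. □

## 9. Conclusion and open problems

Shifting linear predictors can be tracked at the optimal logarithmic rate in $O(n^2)$ amortized time per trial. The same holds for exp-concave losses. For convex losses, strongly adaptive bounds are available in the amortized time of projected gradient descent. Many time scales still have to be represented, but the work spent on them forms a convergent series.

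Three questions remain. The first is whether the time bound can be made to hold in every single trial, since one unusual example may now trigger a refresh of all tiers. The second is whether the bound (1.2) can be attained while storing only $O(n^2)$ numbers of moderate precision. The third is whether LB can be combined directly with eligibility traces, which might remove the factor $\ln T$ from Corollary 5.2.

## Appendix A: Proof of Lemma 4.1

The filters use a barrier matrix, as in the sparsifiers of Batson, Spielman and Srivastava (2012) and Cohen, Musco and Pachocki (2016). Counting updates by the growth of a determinant is familiar from Abbasi-Yadkori, Pál and Szepesvári (2011). Here the emitted vectors need not be multiples of the input vectors, which permits a short deterministic rule.

Let $\delta_i=(i+1)^{-2}$. Filter $i$ keeps two matrices:

- $V$, which is $I$ plus the sum of $hh'$ over the vectors emitted in the current period;
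- $P\succeq0$, which is the sum of $hh'$ over the vectors read in the period minus the corresponding sum over those emitted.

It keeps $\delta_iV-P$ positive definite and stores its inverse. A period starts with $V=I$ and $P=0$. On reading $h$, the filter computes $z=(\delta_iV-P)^{-1}h$ and distinguishes two cases.

1. If $z\cdot h<1$, it adds $hh'$ to $P$. The matrix $\delta_iV-P$ remains positive definite.
2. If $z\cdot h\ge1$, it emits $h$. If $z'Pz>0$, it also emits $\tilde h=Pz/\sqrt{z'Pz}$ and subtracts $\tilde h\tilde h'$ from $P$.

In the second case $P$ remains positive semi-definite by the Cauchy–Schwarz inequality, and $\delta_iV-P$ only increases. Both cases take $O(m^2)$ operations.

At the end of a period, the filter writes $P$ as a sum of at most $m$ matrices $hh'$ by Cholesky elimination, emits these vectors, and starts afresh. This takes $O(m^3)$ operations. In each trial the filters are run in increasing order, and each finishes its work, including the end of a period, before the next begins.

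**Proof of (i):** Define $A_j$ for $0\le j\le i$ as in the lemma, and let $A_{-1}=A$. All filters $j\le i$ start a period after trial $s$. Hence, with $P$ and $V$ the current matrices of filter $j$,

$$
A_{j-1}=A_j+P,\qquad 0\preceq P\preceq\delta_jV\preceq\delta_j(I+A_j).
$$

Thus $A_j\preceq A_{j-1}$ and $I+A_{j-1}\preceq(1+\delta_j)(I+A_j)$. The claim follows from $\prod_{j\ge0}(1+\delta_j)=\sinh(\pi)/\pi<4$.

**Proof of (ii):** In the second case we have, before the update,

$$
z'(\delta_iV-P)z=z\cdot h\le(z\cdot h)^2 .
$$

The emitted vectors therefore increase $z'Vz$ by $(z\cdot h)^2+z'Pz\ge\delta_iz'Vz$. Since $V$ decreases in no direction, its determinant grows by a factor of at least $1+\delta_i$.

By (i), $\operatorname{Tr}V\le m+L_i$ throughout a period, so $\ln\det V\le m\kappa_i$. The second case thus occurs at most $m\kappa_i/\ln(1+\delta_i)\le2m\kappa_i/\delta_i$ times per period. The number of emitted vectors is at most $4m\kappa_i/\delta_i+m\le5m(i+1)^2\kappa_i$. □
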